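# Undecidability and universality in concave variational problems with constraints.

Claude

*Autonomous unpublished manuscript*

**Summary.** - *We construct one polynomial $k(t,x,\dot x)$ in sufficiently many variables, concave in $(x,\dot x)$ and strictly concave in $\dot x$, for which no algorithm decides from the rational initial state whether the maximizer of $\int_0^1k\,dt$ under $0\le\dot x_i\le1$ has finitely many arcs. We then consider bounded systems of linear inequalities in $(x,\dot x)$ with constant rational coefficients. With auxiliary coordinates allowed, their attainable sets at time 1 are exactly the intersections of computable sequences of rational polytopes. In particular, continuous linear programming with constant coefficients is undecidable.*

## § 1. Introduction.

We study two problems for a vector $x(t)\in\mathbb R^n$:

$$(1.1)\qquad \max\int_0^1k(t,x,\dot x)\,dt,\qquad x(0)=c,\quad 0\le\dot x_i\le1;$$

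$$(1.2)\qquad \max\int_0^1(a\cdot x+b\cdot y)\,dt,\qquad \dot x=Ax+By,\quad x(0)=c,\quad 0\le y\le x.$$

The maximum, as a function of $c$, is the *return function*. A solution has *finitely many arcs* if the time interval is a finite union of points and intervals on each of which the set of active constraints is constant.

BELLMAN, FLEMING and WIDDER [3] treated autonomous problems with such constraints as models of multistage decision processes, first for scalar $x$ and then in $n$ dimensions. Their aim was to read the structure of the solution from the data. In their § 6 they left open under what conditions a solution has finitely many arcs when the integrand is strictly concave in $\dot x$. For their scalar problem with analytic data it always does (§ 9). We show that in high dimension no effective criterion exists, and that linear problems are already as complicated as convexity and computability permit.

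**A.** *For some $n$ there is a polynomial $k$ with rational coefficients which, for every $t\in[0,1]$, is concave in $(x,\dot x)$ and strictly concave in $\dot x$, and which has the following property. Neither the set of rational $c$ for which the solution of (1.1) has finitely many arcs, nor its complement, is recursively enumerable* (§ 4).

**B.** *A function $v:[0,1]^d\to\mathbb R$ is the return from the initial states $(\xi,c_0)$, $\xi\in[0,1]^d$, in some problem (1.2) with constant rational $A,B,a,b,c_0$ if and only if it is the infimum of a computable sequence of rational affine functions.* This follows from a characterization of all attainable sets (§ 7).

**C.** *No algorithm decides whether the maximum reaches a given rational number, either for concave quadratic problems with bounds on the velocities only, or for Bellman's bottleneck problems with nonnegative matrices. In both cases the horizon is 1 and the matrices are fixed, constant and rational* (§ 8).

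The dimensions are large, and we do not estimate them. In A the strengthened Legendre condition fails at $t=1$. In B the constraint $x\ge0$, implicit in (1.2), is active, whereas the hypotheses of [3] keep $x$ positive.

For analytic data satisfying the strengthened Legendre condition, finiteness of the number of arcs is known; see PANG-SHEN [15], and earlier BRUNOVSKÝ [6] and SUSSMANN [21]. Without that condition switchings can accumulate (FULLER [11]; see [24]) and can follow chaotic patterns [25]. For generic single-input time-optimal problems they form a countable set [4].

*Separated* continuous linear programs with constant data and bounded feasible set have solutions with finitely many pieces (PULLAN [16]). The method of WEISS [23] solves nondegenerate separated programs exactly. By C, no method that decides the value exactly can cover the bottleneck problems of [2], [22]. For linear systems without state constraints, bounded-time reachability is conditionally decidable [8]. The undecidability theorem of [10] for linear systems uses unbounded discrete time and a nonconvex control set. Infinite computations in bounded time were carried out in [1] by discontinuous vector fields. To our knowledge A, B and C are new. Their common point is that the computation is forced by a *convex* problem on a *bounded* interval.

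## § 2. Preliminary Reductions.

Inequalities between vectors, and the operations $a_\pm=\max(\pm a,0)$, are taken coordinatewise. We write $\mathbf 1=(1,\dots,1)$. The norm $|\cdot|$ is Euclidean in § 3 and in Example 3, and is the maximum norm elsewhere. A *rational polytope* is a bounded, possibly empty, set given by finitely many weak linear inequalities with rational coefficients.

A *process* is a rational polytope $\Pi\subset\mathbb R^n\times\mathbb R^n$. Its *trajectories* are the Lipschitz functions on $[0,1]$ with $(x,\dot x)\in\Pi$ almost everywhere. An *attainable set* in $\mathbb R^d$ is the set of values of $d$ chosen coordinates of $x(1)$, over all trajectories of some process with $x(0)=0$.

We describe processes by listing their constraints, omitting bounds that hold automatically. Two devices keep these constraints linear.

(a) *Terminal conditions.* Adjoin $t$ as a coordinate. For affine $\ell$, the condition $\ell(x(1))\le0$ is equivalent to $\ell(x(t))\le M(1-t)$ for all $t$, where $M$ bounds $|d\ell/dt|$.

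(b) *Conditional constraints.* Suppose the other constraints force an affine function $e$ of the variables to be either $0$ or at least $1$. Then "$\ell\le0$ whenever $e=0$" is expressed by $\ell\le Me$, where $M$ bounds $|\ell|$.

We call a compact convex set *effectively closed* if it is the intersection of a computable sequence of rational polytopes. The sequence may be taken decreasing.

(2.1) LEMMA. - *The following sets are effectively closed:*

(i) *coordinate projections of effectively closed convex sets, and their intersections with rational polyhedra;*

(ii) *the convex hull of $\Gamma=\bigcap\Gamma_N$, where $\Gamma_N$ is a computable decreasing sequence of compact semialgebraic sets defined over $\mathbb Q$;*

(iii) *the set of pairs $(x(0),x(1))$ over all trajectories of a process.*

PROOF: (i) Projection commutes with decreasing intersections of compact sets. The second assertion is clear.

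(ii) The hull is the intersection of a large cube with the closures of all rational open half-spaces containing $\Gamma$. An open half-space contains $\Gamma$ if and only if it contains some $\Gamma_N$. By Tarski's decision procedure these half-spaces can therefore be enumerated.

(iii) Let $\Pi\subset[-M,M]^{2n}$ with $M$ an integer. Let $R_N$ be the set of $(x_0,x_N)$ for which there are $x_i,\bar x_i$ with

$$\big(\bar x_i,\,N(x_{i+1}-x_i)\big)\in\Pi,\qquad|\bar x_i-x_i|\le M/N\qquad(0\le i<N).$$

These are computable rational polytopes. Averaging over $[i/N,(i+1)/N]$ shows that $R_N$ contains the end points of every trajectory. Conversely, let a pair lie in every $R_N$. A subsequence of the corresponding polygons converges uniformly, and their derivatives converge weakly. Since $\Pi$ is closed and convex, the limit is a trajectory.

## § 3. Strictly Concave Problems with Prescribed Arcs.

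We show that the signs of a polynomial along an entire forward orbit of a polynomial differential equation can be reproduced as the arcs of a problem (1.1). For discounted problems on an infinite horizon, the idea of making given dynamics optimal is due to BOLDRIN-MONTRUCCHIO [5]; see also [20]. Here the integrand must in addition be a globally concave polynomial, and must remain strictly concave in $\dot x$ at the final time.

All polynomials in this section have rational coefficients.

(3.1) LEMMA. - *For every polynomial map $Z$ on $\mathbb R^\nu$ there are a polynomial map $\Theta$ and a rational $C>0$ such that $|Z|^2+|\Theta|^2=C$ on the unit sphere.*

PROOF: Call $p$ good if, for some rational $C>0$, the polynomial $C-p^2$ agrees on the sphere with a sum of squares of polynomials. Positive rationals are sums of rational squares. Hence constants and coordinates are good, and the identities

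$$CC'-p^2q^2=C'(C-p^2)+p^2(C'-q^2),$$
$$2C+2C'-(p+q)^2=2(C-p^2)+2(C'-q^2)+(p-q)^2$$

show that every polynomial is good. Apply this to the components of $Z$ and add.

(3.2) THEOREM. - *Let $Y$ be a polynomial vector field on $\mathbb R^d$ and $E$ a polynomial. There are an integer $n$, a polynomial $k(t,x,p)$, and a rational map $c:\mathbb R^d\to\mathbb R^n$ defined over $\mathbb Q$, with these properties.*

(a) *For each $t\in[0,1]$, $k$ is concave in $(x,p)\in\mathbb R^{2n}$ and strictly concave in $p$.*

(b) *Let $w'=Y(w)$ on $[0,\infty)$. Problem (1.1) with initial state $c(w(0))$ has a unique solution, which is of class $C^1$. For $t<1$ no constraint is active except possibly $\dot x_{n-1}\ge0$ and $\dot x_n\ge0$. For some increasing homeomorphism $s:[0,1)\to[0,\infty)$,*

$$\dot x_{n-1}(t)>0\iff E(w(s(t)))>0,\qquad\dot x_n(t)>0\iff E(w(s(t)))<0.$$

PROOF: *Passage to a sphere.* As in [7], use the stereographic map

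$$\xi=(\omega w,\,1-\omega)\in\mathbb R^\nu,\qquad\omega=\frac2{1+|w|^2},\qquad\nu=d+1.$$

Both $d\xi/ds$ and $E(w)$ are polynomials in $\xi$ and $1/\omega$, where $\omega=1-\xi_\nu$. Multiplying them by a high power of $\omega$ gives a polynomial field $Z$ tangent to the unit sphere, and a polynomial which we again call $E$. Signs along the orbit are unchanged. Since $0<\omega\le2$, the change of time is a homeomorphism of $[0,\infty)$.

By (3.1), choose $\Theta$ and $C$ with $|Z|^2+|\Theta|^2+E^2=C$ on the sphere. Put

$$U=(Z,\Theta,E,-E),\qquad U^*=(Z,\Theta,E_+,E_-),$$

and let $n$ be the number of components. Note that $|U^*|^2=|Z|^2+|\Theta|^2+E^2$ is a polynomial. A hat will denote the first $\nu$ components of a vector in $\mathbb R^n$.

For $\xi\in\mathbb R^\nu$, $\zeta\in\mathbb R^n$ and rational $\varepsilon>0$ with $\varepsilon^2C\le1$, define the polynomial

$$Q=|\zeta|^2-2\varepsilon\zeta\cdot U+\varepsilon^2|U^*|^2=|\zeta-\varepsilon U^*|^2+2\varepsilon(\zeta_{n-1}E_-+\zeta_nE_+).$$

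Thus $Q\ge0$ when $\zeta_{n-1},\zeta_n\ge0$, and $Q=0$ when $\zeta=\varepsilon U^*(\xi)$.

*A convex polynomial.* For integers $r\ge2$ let

$$B_r(\alpha,\beta)=\alpha^r-r\beta^{r-1}\alpha+(r-1)\beta^r.$$

This is nonnegative for $\alpha,\beta\ge0$ and vanishes for $\alpha=\beta$. Let $m\ge2$ bound the degree of $U$, and put

$$\rho=1+|\xi|^2+|\zeta|^2,\qquad\lambda=4m+1,\qquad\delta=\frac1{4m\,3^{m-1}},$$
$$\ell(\xi,\zeta)=Q+\delta B_m(\rho,\,2+\varepsilon^2C)+|\xi|^2-\frac2\lambda\,\xi\cdot\hat\zeta.$$

Up to a constant, $\ell-\frac12(|\xi|^2+|\zeta|^2)$ is the sum of

$$\Big(\tfrac12-\delta m(2+\varepsilon^2C)^{m-1}\Big)(|\xi|^2+|\zeta|^2)-\frac2\lambda\,\xi\cdot\hat\zeta\qquad\text{and}\qquad\delta\rho^m+(Q-|\zeta|^2).$$

The first is a nonnegative quadratic form, since the leading coefficient is at least $1/4$ and $\lambda>4$. In the second, the Hessian of $\rho^m$ is at least $2m\rho^{m-1}$ times the identity. The polynomial $Q-|\zeta|^2$ has degree at most $2m$ and coefficients $O(\varepsilon)$, so its Hessian is $O(\varepsilon)\rho^{m-1}$ uniformly. We can therefore fix $\varepsilon$ so small that

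$$(3.3)\qquad\ell-\tfrac12(|\xi|^2+|\zeta|^2)\ \text{ is convex on }\mathbb R^{\nu+n}.$$

*The integrand.* For $x,p\in\mathbb R^n$ set

$$\tau=1-t,\qquad\xi=\hat x/\tau^2,\qquad\zeta=p/\tau+2(\xi,0).$$

With $\kappa=4+\varepsilon^2C\le5$ and $\delta'=1/(4m\,5^{2m})$, define

$$L(t,x,p)=\tau^{4m}\ell(\xi,\zeta)+\delta'B_{2m}(|p|^2,\kappa\tau^2).$$

Since $\ell$ has degree at most $2m$, $L$ is a polynomial. For fixed $\tau>0$ the pair $(\xi,\zeta)$ is linear in $(x,p)$, and $|p|^2\le5\tau^2(|\xi|^2+|\zeta|^2)$. Hence

$$\tfrac12\tau^{4m}(|\xi|^2+|\zeta|^2)-2m\delta'(\kappa\tau^2)^{2m-1}|p|^2$$

is a nonnegative quadratic form in $(x,p)$. With (3.3) this shows that $L-\delta'|p|^{4m}$ is convex in $(x,p)$ for $\tau>0$, and by continuity for $\tau=0$. As $|p|^{4m}$ is strictly convex, $-L$ satisfies (a). Also $\int L\,dt$ is strictly convex on arcs with a given initial point.

*The solution.* Let $\xi_0$ be the point of the sphere corresponding to $w(0)$. We minimize $\int_0^1L\,dt$ subject to

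$$x(0)=(\xi_0,0),\qquad|\dot x_i|\le3\quad(i\le n-2),\qquad0\le\dot x_{n-1},\dot x_n\le3.$$

Along any admissible arc $\tau\dot\xi=\hat\zeta$, so

$$\tau^{4m}\Big(|\xi|^2-\frac2\lambda\,\xi\cdot\hat\zeta\Big)=-\frac1\lambda\frac d{dt}\big(\tau^\lambda|\xi|^2\big).$$

The function $\tau^\lambda|\xi|^2=\tau^{\lambda-4}|\hat x|^2$ equals $1$ at $t=0$ and $0$ at $t=1$. Therefore

$$(3.4)\qquad\int_0^1L\,dt=\frac1\lambda+\int_0^1\big[\tau^{4m}(Q+\delta B_m)+\delta'B_{2m}\big]\,dt\ \ge\ \frac1\lambda.$$

Now let $\xi(t)$ be the point of the orbit of $Z$ through $\xi_0$ at time $-\varepsilon\log\tau$, and define $x$ by

$$\dot x=\tau\big(\varepsilon U^*(\xi)-2(\xi,0)\big).$$

Then $\hat x=\tau^2\xi$ and $\zeta=\varepsilon U^*(\xi)$. Since $|\xi|=1$ and $\xi\cdot Z=0$, we have $\rho=2+\varepsilon^2C$ and $|\dot x|^2=\kappa\tau^2<9$. So $x$ is admissible, is of class $C^1$ on $[0,1]$, and gives equality in (3.4). It is the unique minimizer, and

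$$\dot x_{n-1}=\varepsilon\tau E_+,\qquad\dot x_n=\varepsilon\tau E_-.$$

Finally replace $x_i$ by $(x_i+3t)/6$ for $i\le n-2$, and by $x_i/3$ for the last two indices. In these coordinates $k=-L$ gives a problem (1.1) with the stated properties.

## § 4. The Number of Arcs.

Let $\mathcal W_1,\mathcal W_2,\dots$ be the standard list of recursively enumerable sets of nonnegative integers. We use two facts from logic.

First, the set $\mathrm{Fin}=\{j:\mathcal W_j\text{ is finite}\}$ is $\Sigma^0_2$-complete, so neither it nor its complement is recursively enumerable [19].

Second, by the Davis-Putnam-Robinson-Matiyasevich theorem [13], there is an integer polynomial $D(j,n_1,\dots,n_m)$ such that an integer $n_1$ lies in $\mathcal W_j$ exactly when $D(j,n)=0$ for some integers $n_2,\dots,n_m$.

The use of sines below to test integrality goes back to RICHARDSON [17].

(4.1) LEMMA. - *There are a polynomial vector field $Y$ and a polynomial $E$, both with integer coefficients, and a computable sequence of integer points $w_j$ with the following property. The orbit of $Y$ from $w_j$ exists on $[0,\infty)$. Along it, $E$ has finitely many zeros if $j\in\mathrm{Fin}$, and changes sign infinitely often otherwise.*

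PROOF: Let $q_0,\dots,q_m$ be distinct primes. For $0\le i\le m$ and $s\ge0$ put

$$a_i=\cos(\sqrt{q_i}\,s),\quad b_i=\sqrt{q_i}\,\sin(\sqrt{q_i}\,s),\quad r_i=\frac1{1+sa_i^2},\quad y_i=s\,a_ib_ir_i.$$

Put also

$$\eta=\frac1{1+s^2},\quad\varpi=2\arctan s,\quad\Omega=1+j^2+\sum_{i=1}^my_i^2,\quad\Delta=\eta+\sum_{i=1}^m\sin^2(\varpi y_i).$$

Let $n$ be an integer vector nearest to $y=(y_1,\dots,y_m)$. Since $\pi-\varpi=2\arcsin\sqrt\eta\le\pi\sqrt\eta$,

$$2|y_i-n_i|\le|\sin\pi y_i|\le|\sin\varpi y_i|+\pi|y_i|\sqrt\eta.$$

By the mean value theorem there are positive integers $K,N$, independent of $j$ and $s$, with $(D(j,n)-D(j,y))^2\le K\Omega^N\Delta$. Hence

$$(4.2)\qquad D(j,n)^2\le2D(j,y)^2+2K\Omega^N\Delta.$$

Define $I(s)$ by $I(0)=0$ and

$$I'=e^{sR},\qquad R=1-4D(j,y)^2-4K\Omega^N\Delta-(y_1-I-y_0^2)^2.$$

As $0<I'\le e^s$, the function $I$ exists for all $s\ge0$ and is strictly increasing. We claim that it is bounded exactly when $j\in\mathrm{Fin}$.

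If $R>-1$ at some time, then (4.2) gives $D(j,n)^2<1$, so $n_1\in\mathcal W_j$. At that time also $I<y_1+\sqrt2<n_1+2$. If $\mathcal W_j$ is finite, it follows that $I'\le e^{-s}$ once $I$ exceeds a certain constant. So $I$ is bounded.

Suppose instead that $\mathcal W_j$ is infinite and that $I$ has a finite limit $I_\infty$. Choose an integer zero $n$ of $D(j,\cdot)$ with $n_1>I_\infty$. Choose angles $\theta_i$ with

$$\sqrt{q_0}\tan\theta_0=\sqrt{n_1-I_\infty},\qquad\sqrt{q_i}\tan\theta_i=n_i\quad(i\ge1).$$

If $s\to\infty$ while $(\sqrt{q_i}\,s)_i\to\theta$ on the torus, then $y_i\to\sqrt{q_i}\tan\theta_i$ and $R\to1$. Hence $R>0$ whenever $s$ is large and $(\sqrt{q_i}\,s)_i$ lies in a suitable neighborhood of $\theta$. The $\sqrt{q_i}$ are linearly independent over $\mathbb Q$, so by the Kronecker-Weyl theorem these times have infinite measure. At these times $I'\ge1$, a contradiction. This proves the claim.

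Take as coordinates of $w$ the functions

$$j,\ s,\ a_i,\ b_i,\ r_i,\ \eta,\ \varpi,\ \sin\varpi y_i,\ \cos\varpi y_i,\ I,\ e^{sR},\ \sin I,\ \cos I.$$

The derivative of each is a fixed integer polynomial in these coordinates. Their initial values are $j$, $0$ or $1$. Take $E=\sin I$.

(4.3) THEOREM. - *There are an integer $n$, a rational polynomial $k$ satisfying (3.2)(a), and a computable sequence $c_j\in\mathbb Q^n$, such that the unique solution of (1.1) from $c_j$ has finitely many arcs if and only if $j\in\mathrm{Fin}$. Thus having finitely many arcs is a $\Sigma^0_2$-hard property of the rational initial state, and statement A holds.*

PROOF: Apply (3.2) to the system of (4.1), with $c_j=c(w_j)$.

REMARK: Adjoining $t$ as an uncontrolled coordinate puts this problem in the autonomous form of [3, § 10].

## § 5. Multistage Processes.

We turn to linear problems, beginning in discrete time. A *multistage process* is a pair of rational polytopes $\Lambda_0\subset\mathbb R^q$ and $\Lambda\subset\mathbb R^q\times\mathbb R^q$. A *policy* is an infinite sequence with $z_0\in\Lambda_0$ and $(z_k,z_{k+1})\in\Lambda$ for all $k$. The *initial set* consists of the first terms of policies.

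The first lemma is a simple form of the known simulation of machines by piecewise linear networks [18].

(5.1) LEMMA. - *Let a computable infinite word over a finite alphabet be given. There are a rational matrix $W$, a rational vector $a$, and a rational linear form $\beta_\alpha$ for each letter $\alpha$, with the following properties. The sequence*

$$y_0=a,\qquad y_{k+1}=(Wy_k)_+$$

*stays in a unit cube $[0,1]^N$. At each $k$ all $\beta_\alpha(y_k)$ are $0$ or $1$, and at most one is $1$. The letters so indicated spell the word.*

PROOF: We use a counter machine [14]. An instruction either adds 1 to a counter, or tests a counter for zero and subtracts 1 if it is positive. The next instruction may depend on the test. Some instructions carry a letter, which is printed when they are executed. Every computable infinite word is printed by such a machine.

Represent the current instruction by a coordinate unit vector $(q_i)$. Represent the value $l$ of counter $c$ by $r_c=2^{-l}$. One step consists of four stages.

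1. Form $z_c=(2r_c-1)_+$. This is $1$ if the counter is zero, and $0$ otherwise.
2. For each instruction $i$ testing $c$, form $d_i=(q_i-z_c)_+$.
3. Let $u_c$ be the sum of the $q_i$ over instructions adding to $c$, and $v_c$ the sum of the $d_i$ over instructions testing $c$. Form $u_cr_c=(r_c+u_c-1)_+$ and $v_cr_c=(r_c+v_c-1)_+$.
4. The new $r_c$ is $r_c-\frac12u_cr_c+v_cr_c$. The new $(q_i)$ is linear in the old $q_i$ and the $d_i$.

All these quantities lie in $[0,1]$, and the constant $1$ can be written as $\sum q_i$. Carrying the earlier quantities along, each stage has the form $F_l(y)=(W_ly)_+$. Consequently

$$(y^1,y^2,y^3,y^4)\mapsto(F_4y^4,F_1y^1,F_2y^2,F_3y^3)$$

has the form $y\mapsto(Wy)_+$. Start with the initial configuration in $y^1$ and zeros elsewhere. Then $y^1$ holds the successive configurations at times $0,4,8,\dots$, and vanishes at other times. Let $\beta_\alpha$ be the sum of the $q_i$ in $y^1$ over the instructions carrying $\alpha$.

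The relation $y_{k+1}=(Wy_k)_+$ is not convex. Along one orbit, however, it can be enforced by linear inequalities. We adjoin dual variables and require a duality gap to vanish.

(5.2) LEMMA. - *For $W,a$ as in (5.1), there is a multistage process which has a policy, and in which $N$ designated coordinates of every policy form the sequence $(y_k)$ of (5.1).*

PROOF: Choose a rational $\delta\in(0,\frac12]$ with $\delta|W^T\mu|\le\frac14|\mu|$ for all $\mu$. The variables are

$$y_k\in[0,1]^N,\qquad\mu_k\in[0,2]^N,\qquad g_k\in[0,2N].$$

Write $p_k=\mathbf 1+\delta W^T\mu_k$, which lies in $[\frac12,\frac32]^N$. Impose the linear conditions

$$y_{k+1}\ge Wy_k,\qquad\mu_k\le p_{k+1},\qquad g_k=\mathbf 1\cdot y_k+\delta g_{k+1},\qquad y_0=a,\qquad g_0=p_0\cdot a.$$

Put $G_k=g_k-p_k\cdot y_k$. The recursion for $g_k$ gives

$$(5.3)\qquad G_k=\delta G_{k+1}+\delta\big[(p_{k+1}-\mu_k)\cdot y_{k+1}+\mu_k\cdot(y_{k+1}-Wy_k)\big].$$

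For a policy, $G_0=0$, the $G_k$ are bounded, and every product in the bracket is nonnegative. Hence all these products vanish. If a coordinate of $y_{k+1}$ is positive, the same coordinate of $\mu_k$ equals that of $p_{k+1}$ and is positive. That coordinate of $y_{k+1}-Wy_k$ then vanishes. Thus $y_{k+1}=(Wy_k)_+$.

Conversely, take the sequence of (5.1). Let $D_k$ be the diagonal matrix with entry $1$ where $y_{k+1}$ is positive and $0$ elsewhere. By the contraction principle, the equations

$$\mu_k=D_k(\mathbf 1+\delta W^T\mu_{k+1})\qquad(k\ge0)$$

have a solution with values in $[0,2]^N$. Put $g_k=\sum_{i\ge0}\delta^i\,\mathbf 1\cdot y_{k+i}$. The brackets in (5.3) vanish, so $G_0=\delta^kG_k\to0$. All the conditions therefore hold.

(5.4) THEOREM. - *Every effectively closed compact convex set $C\subset\mathbb R^d$ is a coordinate projection of the initial set of a multistage process.*

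PROOF: Write

$$C=\{\xi\in[-R,R]^d:\ a_j\cdot(1,\xi)\le0\ \text{ for all }j\ge1\},$$

with $R$ an integer and $(a_j)$ a computable sequence of integer vectors. Expand $a_j=\sum_{i<L_j}2^i\epsilon_{ji}$ with $\epsilon_{ji}\in\{-1,0,1\}^{d+1}$. Apply (5.1) and (5.2) to the word formed by the successive blocks

$$\epsilon_{j0}\ \epsilon_{j1}\ \cdots\ \epsilon_{j,L_j-1}\ \#.$$

Adjoin a vector $\xi\in[-R,R]^d$, constant in $k$, and a scalar $s_k$ with $s_0=0$ and $|s_k|\le1+dR$. By device (b) of § 2, applied with $e=1-\beta_\alpha(y_k)$ or $e=\sum_\alpha\beta_\alpha(y_k)$, we can require

$$\begin{aligned}&s_{k+1}=\tfrac12\big(s_k+\epsilon\cdot(1,\xi)\big)&&\text{when the letter }\epsilon\text{ is indicated},\\&s_k\le0,\quad s_{k+1}=0&&\text{when }\#\text{ is indicated},\\&s_{k+1}=s_k&&\text{when no letter is indicated}.\end{aligned}$$

The equalities determine $(s_k)$ from $\xi$ and respect its bound. At the $j$-th occurrence of $\#$ we have $s_k=2^{-L_j}a_j\cdot(1,\xi)$. So a policy with the given $\xi$ exists exactly when $\xi\in C$.

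## § 6. Passage to Continuous Time.

We now fit infinitely many stages into $[0,1]$ without using variable coefficients. The timing comes from the variant of Fuller's problem [11], [24] with cost $\int|X|\,dt$, taken together with its dual.

Consider functions $X,P$ on $[0,1]$ with Lipschitz derivatives, subject to

$$(6.1)\qquad X(0)=\dot X(0)=P(0)=\dot P(0)=0,\quad|\ddot X|\le1,\quad|\ddot P|\le1,\quad X(1)=-\tfrac18,\quad\dot X(1)=0,$$

$$(6.2)\qquad G(X,P):=\int_0^1(|X|+|P|)\,dt+\tfrac18\dot P(1)\le0.$$

(6.3) LEMMA. - *Conditions (6.1) and (6.2) have exactly one solution. It vanishes on an interval $[0,t_0]$. Apart from their end points, $(t_0,1)$ is divided into consecutive intervals $J_0,J_1,\dots$, numbered from the right, with $\inf_i3^i|J_i|>0$. On $J_i$,*

$$(\ddot X,\ddot P)=(1,-1),\ (-1,-1),\ (-1,1),\ (1,1)$$

*according as $i\equiv0,1,2,3\pmod4$.*

PROOF: Let $\omega=1+\sqrt5$. Define $\sigma>1$ by $\sigma+\sigma^{-1}=\omega$, and put $\mu=2\sigma/\omega$. Thus $\sigma\approx2.89$ and $\mu\approx1.79$. Set

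$$\Psi(\tau)=\tfrac12\big[(\tau-\mu)^2-(\sigma-\mu)^2\big]\qquad(1\le\tau<\sigma^2).$$

Extend $\Psi$ by $\Psi(\sigma^2\tau)=-\sigma^4\Psi(\tau)$ for $\tau>0$, and by $0$ for $\tau\le0$. The extension is of class $C^1$ provided

$$\sigma^2-\mu=\sigma^2(\mu-1),\qquad2\sigma^4(\mu-1)^2=(1+\sigma^4)(\sigma-\mu)^2.$$

The first equation holds because $1+\sigma^2=\sigma\omega$. In the second substitute

$$(\mu-1)^2=\frac{\omega^2-4}{\omega^2},\qquad\sigma-\mu=\frac{\sigma(\omega-2)}\omega,\qquad1+\sigma^4=\sigma^2(\omega^2-2).$$

It reduces to $\omega^2-2\omega-4=0$, which is true.

The quadratic defining $\Psi$ has roots $\sigma$ and $2\mu-\sigma<1$. Hence, almost everywhere,

$$\operatorname{sgn}\Psi(\tau)=\Psi''(\tau/\sigma),\qquad\operatorname{sgn}\Psi(\tau/\sigma)=-\Psi''(\tau).$$

Put $\gamma=1/(\mu(\omega-2))$ and $t_0=1-\gamma\mu$, which is positive. Define

$$\bar X(t)=\gamma^2\,\Psi\Big(\frac{t-t_0}\gamma\Big),\qquad\bar P(t)=\gamma^2\sigma^2\,\Psi\Big(\frac{t-t_0}{\gamma\sigma}\Big).$$

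Since $\Psi'(\mu)=0$ and $\Psi(\mu)=-\mu^2(\omega-2)^2/8$, this pair satisfies (6.1). Moreover $\bar X''=-\operatorname{sgn}\bar P$ and $\bar P''=\operatorname{sgn}\bar X$. It has the stated form, with

$$J_0=(t_0+\gamma,\,1),\qquad J_i=(t_0+\gamma\sigma^{-i},\ t_0+\gamma\sigma^{1-i})\quad(i\ge1).$$

For any pair satisfying (6.1), integration by parts gives $\int_0^1(X\ddot P-P\ddot X)\,dt=-\dot P(1)/8$. So

$$(6.4)\qquad G(X,P)=\int_0^1\big[(|X|-X\ddot P)+(|P|+P\ddot X)\big]\,dt,$$

and both terms of the integrand are nonnegative. In particular $G(\bar X,\bar P)=0$.

Let $(X,P)$ be any solution of (6.1) and (6.2). Since $G$ is the sum of a functional of $X$ and a functional of $P$,

$$G(X,\bar P)+G(\bar X,P)=G(X,P)+G(\bar X,\bar P)\le0.$$

Both terms on the left therefore vanish. By (6.4), $G(X,\bar P)=0$ forces $X=0$ on $[0,t_0]$ and $\ddot X=-\operatorname{sgn}\bar P$ almost everywhere on $(t_0,1)$. Thus $X=\bar X$. In the same way $P=\bar P$.

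(6.5) THEOREM. - *The initial set of every multistage process is an attainable set.*

PROOF: Conditions (6.1) and (6.2) are expressed by a process. Its coordinates are $t,X,\dot X,P,\dot P$ and a further coordinate $g$, with $|X|+|P|\le\dot g\le1$ and the terminal condition $g+\dot P/8\le0$. Put

$$e_0=2-\ddot X+\ddot P,\quad e_1=2+\ddot X+\ddot P,\quad e_2=2+\ddot X-\ddot P,\quad e_3=2-\ddot X-\ddot P.$$

By (6.3), $e_l$ vanishes on the intervals $J_{4k+l}$ and is at least $2$ almost everywhere else. Call these intervals *phase $l$*. By device (b) we may impose linear constraints during any chosen phase.

Let $(\Lambda_0,\Lambda)$ be the multistage process. Adjoin to $z$ a coordinate which starts at $1$ and stays constant. The conditions $(z_k,z_{k+1})\in\Lambda$, together with this constancy, become a homogeneous system $Az_k+Bz_{k+1}\le0$.

Introduce two vectors $y,w$ of the dimension of $z$, with $|y|,|w|,|\dot y|,|\dot w|\le M$. Require

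$$\begin{aligned}&Ay+81Bw\le0&&\text{in phase }0,\\&y=w&&\text{in phase }2,\\&\dot y=0&&\text{in phases }0,2,3,\\&\dot w=0&&\text{in phases }0,1,2,\end{aligned}$$

together with the terminal condition $y(1)\in\Lambda_0$.

Given a trajectory from $0$, let $y_k$ be the value of $y$ on $J_{4k}$. The vector $w$ is constant across $J_{4k},J_{4k+1},J_{4k+2}$, and $y$ is constant across $J_{4k+2},J_{4k+3},J_{4k+4}$. They agree on $J_{4k+2}$. Hence $w=y_{k+1}$ on $J_{4k}$, and $z_k=81^ky_k$ is a policy with $z_0=y(1)$.

Conversely, given a policy, put $y_k=81^{-k}z_k$ and give $y,w$ the constant values just described. Interpolate $y$ linearly in phase 1 and $w$ linearly in phase 3. Let both vanish on $[0,t_0]$. Policies are uniformly bounded and $\inf3^i|J_i|>0$. So these functions are Lipschitz, with bounds independent of the policy. For $M$ larger than these bounds they give a trajectory with $y(1)=z_0$.

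## § 7. Attainable Sets and Return Functions.

(7.1) THEOREM. - *A subset of $\mathbb R^d$ is an attainable set if and only if it is the intersection of a computable sequence of rational polytopes.*

PROOF: Necessity follows from (2.1)(iii) and (i). Sufficiency follows from (5.4) and (6.5).

(7.2) COROLLARY. - *Let $H\subset[0,1]^d\times\mathbb R$ be compact, convex and effectively closed. There are a problem (1.2) with constant rational coefficients and a rational vector $c_0$ with the following property. For each $\xi\in[0,1]^d$, the values of the integral over admissible pairs with $x(0)=(\xi,c_0)$ are exactly the numbers $h$ with $(\xi,h)\in H$.*

PROOF: Take a process with attainable set $H$. Adjoin $d$ constant coordinates $\xi\in[0,1]^d$, and require the first $d$ of the chosen coordinates to equal $\xi$ at time 1. We obtain a process

$$\Pi=\{(z,p):Sz+S'p\le g\}\subset[-M,M]^{2n}.$$

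On its trajectories from $(\xi,0)$, one coordinate $z_*$ takes at time 1 exactly the required values.

For a large rational $M'$, the condition $(z,\dot z)\in\Pi$ is equivalent to the existence of $\varphi,\psi$ with

$$(7.3)\qquad\dot z=M(2\varphi-\mathbf 1),\qquad Sz+S'\dot z+M'\psi=g,\qquad0\le\varphi\le\mathbf 1,\quad0\le\psi\le\mathbf 1.$$

Let the state $x$ of (1.2) consist of three groups:

1. the coordinates of $z$, those other than $\xi$ being increased by $M$;
2. constant coordinates equal to $1$, whose companions in $y$ are $\varphi$ and $\psi$;
3. two vectors $q^\pm$ with $q^\pm(0)=0$ and $\dot q^\pm=\pm(Sz+S'\dot z+M'\psi-g)$.

Here $\dot z$ stands for $M(2\varphi-\mathbf 1)$, and the other components of $y$ are unused. The constants are supplied by the second group, so the dynamics are linear and homogeneous. The constraint $0\le y\le x$ gives $q^\pm\ge0$, hence $q^\pm=0$, which yields (7.3). Conversely every solution of (7.3) from $(\xi,0)$ gives an admissible pair. Take $\dot z_*$ as the integrand.

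(7.4) THEOREM. - *Statement B of § 1 holds.*

PROOF: Let $v:[0,1]^d\to\mathbb R$ be the infimum of a computable sequence of rational affine functions. Being concave and finite on a cube, $v$ has a rational lower bound $h_0$. Apply (7.2) to $H=\{(\xi,h):h_0\le h\le v(\xi)\}$.

Conversely, let $v$ be the return from $(\xi,c_0)$ in a rational problem (1.2). By Gronwall's inequality the admissible pairs are uniformly bounded. Adjoining $\int y\,dt$ and the accumulated return as coordinates gives a process. By (2.1), the pairs $(\xi,h)$ with $h$ a possible value of the integral form the intersection of a computable decreasing sequence of rational polytopes $H_N$.

Over the cube, the upper boundary of $H_N$ is the minimum of finitely many rational affine functions, which can be computed. By compactness these minima decrease to $v$.

## § 8. Examples.

In the first two examples a compact set $\Gamma$ lies over the parabola $\{(\alpha,\alpha^2)\}$. By strict convexity, the fiber of its convex hull over a point of the parabola is the convex hull of the fiber of $\Gamma$. This is the idea behind the universal convex set of GRZĄŚLEWICZ [12].

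EXAMPLE 1: *A fixed problem (1.2) whose return cannot be approximated by any algorithm.*

Let $\Gamma_N$ consist of the following points $(\alpha,\alpha^2,h)$:

- those with $0\le\alpha\le1/(N+1)$ and $h\in\{0,1\}$;
- those with $\alpha=1/j$, $j\le N$, and $h=0$;
- those with $\alpha=1/j$, $j\le N$, and $h=1$, provided the $j$-th Turing machine has not halted within $N$ steps.

By (2.1)(ii), we may apply (7.2) to the convex hull $H$ of $\bigcap\Gamma_N$. The return from $(1/j,1/j^2,c_0)$ is $0$ if the $j$-th machine halts, and $1$ otherwise. So no algorithm computes it with error less than $1/2$.

Using $H\cap\{h=1\}$ instead, we obtain a fixed system (7.3) which is solvable from $z(0)=(1/j,1/j^2,0)$ exactly when the $j$-th machine never halts. We use this system in Examples 3 and 4.

EXAMPLE 2: *For each $d$, one rational problem (1.2) whose return function has every continuous concave $v:[0,1]^d\to[0,1]$ as a restriction.*

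Enumerate the rational affine functions $\ell_1,\ell_2,\dots$ that are nonnegative on $[0,1]^d$. For a point $\alpha=\sum2\alpha_i3^{-i}$ of the Cantor set, with $\alpha_i\in\{0,1\}$, let $v_\alpha$ be the infimum of $1$ and of the $\ell_i$ with $\alpha_i=1$. Every $v$ as above is some $v_\alpha$.

Let $\Gamma$ be the set of $(\xi,\alpha,\alpha^2,h)$ with $0\le h\le v_\alpha(\xi)$. Using the $N$-th stage of the Cantor set and only the indices $i\le N$ gives sets $\Gamma_N$ as in (2.1)(ii). By (7.2) there is a rational problem whose return from $(\xi,\alpha,\alpha^2,c_0)$ is $v_\alpha(\xi)$. Here $\alpha$ is a real number, and $v$ need not be computable.

These examples depend on the state constraints. In the next two, admissible functions exist trivially, and the obstruction concerns the exact value.

EXAMPLE 3: *A quadratic problem with bounds on the velocities only.*

For the system at the end of Example 1, maximize

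$$-\int_0^1|Sz+S'\dot z+\dot r-g|^2\,dt,\qquad|\dot z_i|\le M,\quad0\le\dot r_i\le M',$$

with $z(0)$ given, $r(0)=0$, and free right end. The integrand is a fixed concave quadratic polynomial. The maximum is attained, by weak compactness and concavity. It is $0$ exactly when (7.3) is solvable. Hence no algorithm decides from the rational initial state whether it is $0$.

EXAMPLE 4: *Bottleneck problems.*

These have the form ([2], [22])

$$(8.1)\qquad\max\int_0^1a\cdot u\,dt,\qquad Bu(t)\le c+\int_0^tKu\,ds,\qquad u\ge0.$$

We construct fixed nonnegative rational $a,B,K$, with no column of $B$ zero, such that no algorithm decides from rational $c\ge0$ and rational $r$ whether the maximum is at least $r$.

Write $\chi=(\varphi,\psi)\in[0,1]^m$. After eliminating $z$, the system at the end of Example 1 is a set of linear equations in $\chi(t)$, $\int_0^t\chi\,ds$ and $t$. Only its constant term depends on $j$. Introduce nonnegative unknowns with

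$$\chi+\bar\chi\le\mathbf 1,\qquad\Phi\le\int_0^t\chi\,ds,\qquad\bar\Phi\le\int_0^t\bar\chi\,ds.$$

Then $\int_0^1\mathbf 1\cdot(\Phi+\bar\Phi)\,dt\le m/2$. Equality holds exactly when all three constraints are equalities almost everywhere. In that case $t=\Phi_1+\bar\Phi_1$, and our equations read $L\eta=b_j$, where $L$ is a fixed matrix and $\eta=(\chi,\Phi,\bar\Phi)\in[0,1]^{3m}$.

Adjoin $\bar\eta\ge0$ and the constraints

$$(8.2)\qquad\eta+\bar\eta\le\mathbf 1,\qquad L_+\eta+L_-\bar\eta\le b_j+L_-\mathbf 1.$$

If a right side is negative, the equations are visibly unsolvable. Otherwise we have constraints of the form (8.1). Take as integrand $\mathbf 1\cdot(\Phi+\bar\Phi)$ plus the sum of all left sides in (8.2). Let $r$ be $m/2$ plus the sum of all right sides. The maximum is attained and is at most $r$. It equals $r$ exactly when all the constraints can hold with equality, that is, when the $j$-th machine never halts.

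Examples 3 and 4 prove statement C.

## § 9. The one-dimensional case.

For comparison with (4.3) we record the answer for the autonomous scalar problem of [3] with analytic data. The argument uses standard tools, and the result may be known.

That problem is to maximize $\int_0^TF(x,y)\,dt$ subject to $\dot x=G(x,y)$, $x(0)=c>0$ and $0\le y\le x$. Under conditions (2.1) of [3], $G_y$ does not vanish and $x$ stays in a compact subinterval of $(0,\infty)$. Eliminating $y$ gives an integrand $k(x,\dot x)$ and constraints $u(x)\le\dot x\le v(x)$.

(9.1) THEOREM. - *Let conditions (2.1) of [3] hold. Let $F,G$ be real-analytic near $\{x>0,\ 0\le y\le x\}$, and let $k$ be strictly concave in $\dot x$. Then every solution has finitely many arcs.*

PROOF: Every solution is of class $C^1$, by [3, Theorem (6.1)]. Suppose a solution takes a regular value, different from $x(0)$ and $x(T)$, at three consecutive times $t_1<t_2<t_3$. Then $\dot x(t_1)$ and $\dot x(t_2)$ have opposite signs. Interchanging the pieces over $[t_1,t_2]$ and $[t_2,t_3]$ gives a solution with a corner, which is impossible.

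By Sard's theorem, almost every value is therefore taken at most twice. Four successive alternating rises and falls would give an interval of values taken three times. So $[0,T]$ splits into finitely many intervals of monotonicity. We treat one on which $x$ is nondecreasing; the other case is symmetric.

The maximum principle gives a continuous $\lambda(t)$ and a constant $h$ with

$$k(x(t),p)+\lambda(t)p\le h\qquad\text{for }u(x(t))\le p\le v(x(t)),$$

with equality at $p=\dot x(t)$ and, by strict concavity, only there. Where $\dot x>0$, it follows that $\dot x=\psi(x)$, where $\psi(x)$ is the unique maximizer of $(k(x,p)-h)/p$ over admissible $p>0$.

The partial function $\psi$ is globally subanalytic, and is defined at almost every level traversed. By the finiteness properties of such functions [9], finitely many levels divide the range into intervals on each of which $\psi$ is continuous and positive, and $\psi-u$ and $v-\psi$ have constant sign (possibly zero). Over each such interval $\dot x=\psi(x)$, by continuity of $\dot x$, so the active constraints do not change. Each of the finitely many remaining levels is occupied at a single time or during a single interval of rest. This proves the theorem.
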